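# Influence in the Decreasing Cascade Model, One Node at a Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the decreasing cascade model, a behavior spreads through a social network by random attempts at persuasion. The chance that a person resists a given set of attempts does not depend on their order, and earlier failures never make an attempt more likely to succeed. Kempe, Kleinberg and Tardos proved that in this model, choosing $k$ initial adopters greedily achieves at least a $1-1/\mathrm{e}$ fraction of the optimal expected spread, with a small further loss if the greedy choices are approximate.

We give a short proof of their theorem that stays within the cascade model. The expected spread satisfies a recursion that removes one initial adopter, and exchanging two steps shows that this adopter can be chosen freely. Monotonicity and submodularity then follow by induction. The proof needs no threshold model, no waiting times, and no conditioning on the outcome of a cascade.

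## 1 Introduction

A company that can give its product to only $k$ people hopes that they will recommend it to their friends, and these friends to theirs. Whom should it choose? The value of one recipient depends on who else is chosen, because their recommendations may reach the same people. Domingos and Richardson [1] raised this *influence maximization problem*, and Kempe, Kleinberg and Tardos [2] obtained approximation guarantees for several concrete models of influence. The central step is to show that the expected number of adopters is a *submodular* function of the chosen set.

In [3], Kempe, Kleinberg and Tardos extended the guarantee to the *decreasing cascade model*. They showed that this model cannot always be described by reachability in a random graph, which was the method of [2], and analyzed it instead through an equivalent process with random thresholds. Two later results give further proofs once this translation has been made. Mossel and Roch [4] proved submodularity for all threshold processes with uniform thresholds and monotone submodular activation functions, by coupling four processes that grow in stages. Chen [5] proved a higher-order version of that statement, using signed weights on graphs and a decision tree.

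In this paper, we prove the main theorem of [3] directly from the definition of the model. The argument is an induction in which a single node makes its attempts and is then removed. If two initial sets have a node in common, we remove that node from both. If they are disjoint, we remove a node of the first set, and observe that its failed attempts cannot help the second. A recursion that removes an initial node was given for the linear threshold model by Venkatramanan and Kumar [6], whose proof of submodularity for that model uses sums over paths.

### 1.1 The Decreasing Cascade Model

We recall the model of [3]. Let $V$ be a set of $n$ nodes, and write $S+u$ for $S\cup\{u\}$ and $S-u$ for $S\setminus\{u\}$. At the start, the nodes of a *target set* $A$ become *active*. In each round, every newly active node makes one attempt on each inactive node. The attempts on a given node are made in an arbitrary order, and all attempts use independent coins. If $v$ has so far resisted exactly the nodes in $S$, then an attempt by $u$ succeeds with probability $p_v(u,S)$. In that case, $v$ is newly active in the next round. Active nodes stay active, and the process ends when no node is newly active. We write $\sigma(A)$ for the expected number of active nodes at the end.

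The success probabilities are subject to two conditions. The first is *order-independence*: after any set of failures, the probability that $v$ resists a further set of attempts does not depend on their order. This makes the order within a round immaterial. For two attempts, it says that

$$
\bigl(1-p_v(u,S)\bigr)\bigl(1-p_v(x,S+u)\bigr)=\bigl(1-p_v(x,S)\bigr)\bigl(1-p_v(u,S+x)\bigr) \tag{1}
$$

for distinct $u,x,v\notin S$. The second condition is that the probabilities are *decreasing*:

$$
p_v(u,T)\le p_v(u,S)\qquad\text{whenever } S\subseteq T\subseteq V\setminus\{u,v\}. \tag{2}
$$

Letting every node attempt every other node loses no generality. If only a set $N_v$ of neighbors can influence $v$, put $p_v(u,S)=p_v(u,S\cap N_v)$ for $u\in N_v$, and $p_v(u,S)=0$ otherwise. This preserves both conditions.

## 2 The Greedy Approximation

The algorithm analyzed in [3] builds a target set in $k$ steps, where $1\le k\le n$.

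**Algorithm 1.** Greedy selection

1. Let $A_0=\emptyset$.
2. For $i=1,\dots,k$, choose a node $v_i$ whose *gain* $\sigma(A_{i-1}+v_i)-\sigma(A_{i-1})$ is largest, or nearly so, and let $A_i=A_{i-1}+v_i$.
3. Return $A_k$.

**Theorem 1 (Kempe, Kleinberg and Tardos [3]).** *Assume that the success probabilities are order-independent and decreasing, and let $A^*$ be an optimal target set of size $k$.*

1. *If every $v_i$ has the largest gain, then $\sigma(A_k)\ge(1-1/\mathrm{e})\,\sigma(A^*)$.*
2. *If every $v_i$ has at least $1-\varepsilon$ times the largest gain, where $0\le\varepsilon\le1$, then $\sigma(A_k)\ge(1-1/\mathrm{e}-\varepsilon)\,\sigma(A^*)$.*

A set function $f$ is *monotone* if $f(A)\le f(B)$ whenever $A\subseteq B$. It is *submodular* if

$$f(A\cup B)+f(A\cap B)\le f(A)+f(B)$$

for all $A,B$. For $X\subseteq Y$ and $w\notin Y$, taking $A=X+w$ and $B=Y$ gives the *diminishing returns* inequality $f(Y+w)-f(Y)\le f(X+w)-f(X)$.

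As in [3], the guarantee rests on the analysis of Nemhauser, Wolsey and Fisher [7]. We include their argument, with the standard allowance for approximate choices.

**Theorem 2.** *Both conclusions of Theorem 1 hold when Algorithm 1 is run on any non-negative, monotone, submodular function $f$ in place of $\sigma$.*

*Proof.* Let $d_i=f(A^*)-f(A_i)$. Monotonicity and diminishing returns give

$$
d_i\le f(A_i\cup A^*)-f(A_i)\le\sum_{v\in A^*}\bigl(f(A_i+v)-f(A_i)\bigr).
$$

Some node therefore has gain at least $d_i/k$, so $d_{i+1}\le\bigl(1-\frac{1-\varepsilon}{k}\bigr)d_i$. Hence $d_k\le \mathrm{e}^{\varepsilon-1}f(A^*)\le(1/\mathrm{e}+\varepsilon)f(A^*)$. Exact choices are the case $\varepsilon=0$. ∎

Theorem 1 is thus a consequence of the following statement.

**Theorem 3 ([3]).** *If the success probabilities are order-independent and decreasing, then $\sigma$ is monotone and submodular.*

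*Remark.* The proof in [3] has five steps. It establishes the equivalence with a threshold process, shows that delays do not change the outcome of that process, and identifies the conditional law of the *residual process* started by a new target after a cascade has ended. It then compares two residual processes, and sums over the joint law of two final active sets.

We keep the idea of a residual process and the comparison step: our Lemma 2 is a counterpart of Lemma 3 in [3]. The first two steps are replaced by one application of Equation (1). The conditional law and the final summation are not needed, because our induction looks only one step ahead. Treating $A\cap B$ before the rest of $A$ follows the order of the stages in [4].

Section 3 derives the recursion, and Section 4 uses it to prove Theorem 3.

## 3 The Sequential Process

Since the order of attempts within a round is immaterial, we fix one ordering of $V$ and use it at every node. A round then breaks into *turns*, in each of which one node makes all of its attempts. Every node that becomes active takes exactly one turn, so $\sigma(A)$ is the expected number of turns.

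Between turns, the *state* is a pair $(S,A)$ of disjoint sets. The nodes of $S$ have had their turns. The nodes of $A$ have been targeted or successfully influenced, and are waiting for theirs. Every other node has resisted exactly the nodes of $S$.

For $u\notin S$, let $R(u,S)$ be the random subset of $V\setminus(S+u)$ that contains each node $v$ independently with probability $p_v(u,S)$. A turn by $u\in A$ leads from $(S,A)$ to

$$\bigl(S+u,\ (A-u)\cup R(u,S)\bigr).$$

Allowing $R(u,S)$ to contain nodes that are already waiting has no effect on the new state, and it makes the law of $R(u,S)$ the same for every $A$.

The process prescribes which waiting node goes next. The following lemma lets us choose that node ourselves. Its proof is an exchange argument in the style of Newman's diamond lemma [8], familiar from chip-firing [9] and random growth models [10].

**Lemma 1.** *Assume order-independence. For each $S\subseteq V$, there is a non-negative function $\sigma_S$ on the subsets of $V\setminus S$ such that $\sigma_S(\emptyset)=0$ and*

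$$
\sigma_S(A)=1+\mathrm{E}\Bigl[\sigma_{S+u}\bigl((A-u)\cup R(u,S)\bigr)\Bigr]\qquad\text{for every }u\in A. \tag{3}
$$

*Moreover, $\sigma_\emptyset=\sigma$.*

*Proof.* We construct the functions by downward induction on $|S|$. Put $\sigma_S(\emptyset)=0$, which settles the case $S=V$. To use (3) as the definition for $A\ne\emptyset$, we must check that any two distinct nodes $u,x\in A$ give the same right-hand side.

The node $x$ always belongs to $(A-u)\cup R(u,S)$. By induction, we may expand $\sigma_{S+u}$ at $x$, so the right-hand side for $u$ equals

$$
2+\mathrm{E}\bigl[\sigma_{S+u+x}(Z)\bigr],\qquad Z=\bigl(A\cup R(u,S)\cup R(x,S+u)\bigr)\setminus\{u,x\},
$$

where the two random sets are independent. The set $Z$ consists of $A\setminus\{u,x\}$ and some nodes $v\notin S\cup A$. Each such $v$ is omitted independently, with probability $(1-p_v(u,S))(1-p_v(x,S+u))$. By (1), the law of $Z$ is unchanged when $u$ and $x$ are exchanged, as required.

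Finally, after any history leading to the state $(S,A)$, the expected number of remaining turns is $\sigma_S(A)$. This is clear if $A=\emptyset$. Otherwise, it follows by downward induction on $|S|$, using (3) for the node whose turn is next. The process starts in the state $(\emptyset,A)$, so $\sigma(A)=\sigma_\emptyset(A)$. ∎

## 4 Proof of Theorem 3

Lemma 2 below shows that $\sigma_S(A)$ is non-decreasing in $A$ and non-increasing in $S$. In particular, $\sigma=\sigma_\emptyset$ is monotone. For submodularity, we prove by downward induction on $|S|$ that

$$
\sigma_S(A\cup B)+\sigma_S(A\cap B)\le\sigma_S(A)+\sigma_S(B)\qquad\text{for all }A,B\subseteq V\setminus S. \tag{4}
$$

If $A=\emptyset$, the two sides are equal; this covers the base case $S=V$. Otherwise, choose $u\in A$, taking it from $A\cap B$ if possible. Draw one set $R=R(u,S)$, and write $X'=(X-u)\cup R$ for each $X\subseteq V\setminus S$.

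Suppose first that $u\in A\cap B$. Then all four terms of (4) can be expanded at $u$ by (3). Since $(A\cup B)'=A'\cup B'$ and $(A\cap B)'=A'\cap B'$, Inequality (4) becomes

$$
\mathrm{E}\bigl[\sigma_{S+u}(A'\cup B')+\sigma_{S+u}(A'\cap B')\bigr]\le \mathrm{E}\bigl[\sigma_{S+u}(A')+\sigma_{S+u}(B')\bigr].
$$

By induction, this holds even for each fixed value of $R$.

Suppose next that $A\cap B=\emptyset$. Then $\sigma_S(A\cap B)=0$, and

$$
\begin{aligned}
\sigma_S(A\cup B)&=1+\mathrm{E}\bigl[\sigma_{S+u}(A'\cup B)\bigr]\\
&\le 1+\mathrm{E}\bigl[\sigma_{S+u}(A')\bigr]+\sigma_{S+u}(B)\\
&=\sigma_S(A)+\sigma_{S+u}(B)\\
&\le\sigma_S(A)+\sigma_S(B).
\end{aligned}
$$

Both equalities are instances of (3). The first inequality is the induction hypothesis with the non-negative term $\sigma_{S+u}(A'\cap B)$ dropped, and the second is Lemma 2. This proves (4), and the case $S=\emptyset$ is the theorem. ∎

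**Lemma 2.** *Assume that the success probabilities are order-independent and decreasing. If $(T,A)$ and $(S,B)$ are pairs of disjoint sets with $S\subseteq T$ and $A\subseteq B$, then $\sigma_T(A)\le\sigma_S(B)$.*

*Proof.* We use downward induction on $|T|$. If $A=\emptyset$, as it must be when $T=V$, the left-hand side is zero. Otherwise, expand both sides by (3) at a node $u\in A$. By (2), we can draw the two random sets so that $R(u,T)\subseteq R(u,S)$: for each $v$, compare a single uniform random number with its probabilities of belonging to the two sets. Then

$$(A-u)\cup R(u,T)\subseteq(B-u)\cup R(u,S),$$

and the induction hypothesis for $S+u\subseteq T+u$ applies to every outcome. ∎

## 5 Conclusions

We have derived the greedy guarantee for the decreasing cascade model from the recursion (3). The two assumptions of the model have separate roles. Order-independence allows the recursion to be expanded at any waiting node, and the decreasing condition ensures that the failed attempts of one node cannot help another.

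The proof of Lemma 2 relies on Condition (2), which can fail for threshold processes with submodular activation functions. The argument as given therefore does not recover the more general theorems of [4] and [5]. Lemma 1, however, holds for every order-independent cascade, and it would be interesting to know whether it also leads to a short inductive proof of the higher-order inequalities in [5].
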